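# Transition probabilities of planar stochastic compartmental models in almost linear time

Claude

*Autonomous unpublished manuscript*

## Abstract

Likelihood-based inference for a discretely observed epidemic requires the transition probabilities of a large, non-reversible Markov chain. Standard methods sweep through the state space many times, once for each time step or each argument of a Laplace transform. We show that, when the transition graph is planar, the whole computation costs little more than one sweep. For any time-homogeneous chain with $n$ states, a planar transition graph and exit rates at most $\Lambda$, a randomized algorithm computes the distribution at time $t$ to $\ell_1$ error $\varepsilon$, with probability $1-\delta$, in
$$n\,2^{O(\sqrt{\log n})}\log^{O(1)}(n+\Lambda t+1/\varepsilon+1/\delta)$$
exact arithmetic operations. The rates are otherwise arbitrary, and cycles are allowed. The result covers every bivariate birth process on a finite box and every closed three-compartment model, including the susceptible-infectious-removed (SIR) and susceptible-infectious-removed-susceptible (SIRS) models. For a population of size $N$, the cost is $N^{2+o(1)}$ when $\Lambda t$, $1/\varepsilon$ and $1/\delta$ are polynomial in $N$, which is essentially the size of the output. We extend the bound to derivatives and to likelihoods with missing compartments.

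## 1 Introduction

Surveillance data record the sizes of some compartments of a population at a few times. Their likelihood under a stochastic model is built from transition probabilities, that is, from the exponential of a sparse generator with very many states.

Ho, Crawford and Suchard (2016) made this computation practical by counting transition events instead of individuals. The counts form a multivariate birth process, whose Laplace transform can be computed in one sweep of a lattice. For the SIR model, their method costs $O(LN^2)$, where $L$ is the number of transform values used in the numerical inversion. For the SIRS model, they assume that an individual visits each compartment at most $\mathcal U$ times between observations, and obtain $O(L\,\mathcal U^3N^3)$. An attraction of their method is that it needs no special form for the rates.

Both models have only $O(N^2)$ states, so one may ask whether the extra factors are necessary. The factor $L$ reflects a real feature of the problem. The time taken by $r$ successive exponential stages can have relative standard deviation $r^{-1/2}$. Its transform then remains appreciable at frequencies $\sqrt r$ times the reciprocal of the mean. Cycles add a second difficulty, because they produce sharp resonances.

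In this paper, we remove all of these factors, up to a subpolynomial overhead, for every chain with a planar transition graph. The cost depends only polylogarithmically on the rates, the time and the accuracy. To our knowledge, no such almost linear bound was previously available even for bivariate birth processes.

The method balances space against frequency. A region with $r$ states has a boundary of about $\sqrt r$ states. We show that its response at any one complex frequency can be described by about $\sqrt r$ numbers, although it is a dense $\sqrt r\times\sqrt r$ matrix. We also show that about $\sqrt r$ suitably placed frequencies determine the response at all others. The entire time-dependent behavior of the region therefore has a description of size about $r$, and we build these descriptions recursively. Only the largest regions need many frequencies.

Section 2 gives definitions and reviews earlier methods. Section 3 proves the main theorem. Section 4 applies it to epidemic models, and Section 5 treats missing compartments and derivatives.

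## 2 Stochastic compartmental models

### 2.1 Notation and definition

A closed compartmental model has states $\mathbf y\in\mathbb N^m$ with $\sum_i y_i=N$. It jumps from $\mathbf y$ to $\mathbf y-\mathbf e_i+\mathbf e_j$ at rate $\mu_{ij}(\mathbf y)$.

More generally, let $V$ be a set of $n$ states, with rates $q_{xy}\ge0$ for $x\ne y$ and exit rates
$$\sum_{y\ne x}q_{xy}\le q_x\le\Lambda .$$
Any excess in $q_x$ represents leaving $V$. The generator $Q$ has off-diagonal entries $q_{xy}$ and diagonal entries $-q_x$. An initial law $p$, written as a row vector, evolves to $pe^{tQ}$. The *transition graph* joins $x$ and $y$ when $q_{xy}+q_{yx}>0$.

**Assumption 1 (Planarity).** The transition graph is planar.

We count operations in exact real arithmetic. Comparisons, square roots, exponentials, sines, cosines and standard normal draws have unit cost.

### 2.2 Limitations of current approaches

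Uniformization uses about $\Lambda t$ sparse matrix-vector products; Sherlock (2021) develops it for inference. For the SIR model with fixed per-capita rates and fixed $t$, the cost is of order $N^3$. Repeated squaring depends only logarithmically on $\Lambda t$, but works with dense $n\times n$ matrices.

Laplace methods solve one linear system for each transform argument. Continued fractions give $O(LN^3)$ operations for the SIR model (Ho et al., 2018), and the recursion of Ho, Crawford and Suchard (2016) gives $O(LN^2)$. On a general planar graph, nested dissection costs $O(n^{3/2})$ for each argument (Lipton, Rose and Tarjan, 1979). Rank-structured variants are faster provided that certain blocks have low numerical rank (Gillman and Martinsson, 2013). Even a linear-time solver leaves the factor $L$.

For symmetric generators, Orecchia, Sachdeva and Vishnoi (2012) compute the action of the exponential in nearly linear time. Their rational approximation relies on the real spectrum of a symmetric matrix. For directed graphs, Ahmadinejad et al. (2023) approximate long random walks at a cost polynomial in $1/\varepsilon$. They leave open whether a transition probability can be computed to high precision in nearly linear time. We obtain almost linear time for the continuous-time, planar version of that question.

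## 3 Evaluating transition probabilities

Rescale time so that $t=1$. Add edges of rate zero to make the graph connected, and fix a drawing on the sphere. Put
$$\Gamma=n+\Lambda+1/\varepsilon+1/\delta .$$
We may assume that $\Gamma$ exceeds any given absolute constant. We use the following conventions.

- $\mathrm{poly}$ denotes a positive quantity at most $\Gamma^{O(1)}$.
- $\widehat O(x)$ means at most $x\,2^{O(\sqrt{\log n})}\log^{O(1)}\Gamma$.
- *With high probability* means with failure probability at most $\Gamma^{-c}$, where the constant $c$ is large enough for a union bound over all random steps.
- $\|\cdot\|$ is the spectral norm, and $s=1+i\omega$ with $\omega$ real.

For $D\subseteq V$, let $G_D(s)=(sI-Q_{DD})^{-1}$. Expansion over walks gives $|G_D(s)|\le G_D(1)$ entrywise, and $G_D(1)$ has row sums at most one.

### 3.1 Kernels of planar networks

**Definition 1.** A *network* is a plane graph with rates as in Section 2.1, whose vertices are divided into *terminals* and an *interior* $D$. Its *kernel* is the matrix, indexed by terminals,
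$$K(s)[x,y]=\sum_{x=v_0,v_1,\dots,v_k=y}\ \frac{q_{v_0v_1}\cdots q_{v_{k-1}v_k}}{(s+q_{v_1})\cdots(s+q_{v_{k-1}})},$$
where $k\ge1$ and $v_1,\dots,v_{k-1}\in D$. A *hole* is a disc inside a face, with disjoint arcs in that face joining some terminals to its boundary. These terminals inherit a cyclic order. Different holes lie in different faces and have different terminals.

The absolute row sums of $K(s)$ are at most $\Lambda$.

A matrix is *$(h,\eta)$-thin* if it is within $\eta$ of a matrix of rank at most $h$. It is *$(h,\eta)$-uncrossed* if, in every partition
$$K=\begin{pmatrix}K_{11}&K_{12}\\K_{21}&K_{22}\end{pmatrix}$$
into consecutive rows and columns, $K_{12}$ or $K_{21}$ is $(h,\eta)$-thin. Both properties pass to submatrices.

We begin with an inequality for totally nonnegative matrices, those with no negative minor. Its proof uses the two-color path decomposition of Skandera (2004) and Rhoades and Skandera (2005). We write $\wedge^hK$ for the matrix of $h\times h$ minors. Its norm is the product of the $h$ largest singular values of $K$.

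**Lemma 1.** If $K$ is totally nonnegative, then every such partition satisfies
$$\|\wedge^hK_{12}\|\,\|\wedge^hK_{21}\|\le2^{-h^2/2}\|K\|^{2h}.$$

*Proof.* Choose sets $X_1,X_2$ of $h$ rows from the first and second row blocks, and choose $Y_1,Y_2$ likewise from the columns. Let $K'$ be the resulting $2h\times2h$ submatrix. We claim that
$$\det K[X_1,Y_2]\,\det K[X_2,Y_1]\le2^{-h^2/2}\operatorname{per}K'.\tag{1}$$

By Brenti (1995), $K'$ is the matrix of path sums in an acyclic plane graph with nonnegative edge weights, with sources in order on the left and sinks in order on the right. By Lindström's (1973) lemma, the left side of (1) is the total weight of *colored systems*. These consist of $h$ disjoint red paths from $X_1$ to $Y_2$ and $h$ disjoint blue paths from $X_2$ to $Y_1$. The permanent is the total weight of all path systems joining sources bijectively to sinks.

Weights depend only on the multiset of edges used. Fix a multiset arising from a colored system. A *junction* is a maximal path, possibly a single vertex, that is used twice. It has two distinct entering edges and two distinct leaving edges. If there are $j$ junctions, matching these edges in both ways at each junction gives $2^j$ distinct systems counted by the permanent.

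The rest of the multiset consists of singly used segments between junctions, sources and sinks. Form an auxiliary graph on the segments. Link two segments when they enter the same junction, and also when they leave the same junction. Its components are paths and even cycles. Linked segments have opposite colors, and segments at sources or sinks have prescribed colors. If there are $c$ cycles, there are therefore at most $2^c$ colored systems.

Let $c_2$ cycles have length two. Each of these uses one junction entrance, and every other cycle uses at least two. Thus $c\le c_2+(j-c_2)/2$. By planarity, every red path meets every blue path. The entrance at which they first meet is not on a cycle of length two, since otherwise they would have met earlier. Hence $j-c_2\ge h^2$ and $j-c\ge h^2/2$. This proves (1).

The left sides of (1) are the entries of the nonnegative matrix $\wedge^hK_{12}\otimes\wedge^hK_{21}$. The permanents are matrix elements of $K^{\otimes2h}$ between orthonormal symmetrized tensors, so they form a matrix of norm at most $\|K\|^{2h}$. Entrywise domination completes the proof. ∎

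At complex $s$, a kernel has no positivity. Its minors are nevertheless dominated by those at $s=1$.

**Lemma 2.** Let $X$ and $Y$ be the terminals on two disjoint arcs of one hole, listed clockwise and counterclockwise respectively. For every $h$ and $\omega$, the matrix $K(s)[X,Y]$ is $(h,\,2^{-h/4}\|K(1)[X,Y]\|)$-uncrossed.

*Proof.* For $X'\subseteq X$ and $Y'\subseteq Y$ of equal size, the path expansion of minors (see Fomin, 2001) gives
$$\det K(s)[X',Y']=\sum_{\mathcal P}\operatorname{sgn}(\mathcal P)\prod_{e\in\mathcal P}q_e\cdot\frac{\det(sI-Q_{D\setminus W,D\setminus W})}{\det(sI-Q_{DD})}.$$
Here $\mathcal P$ ranges over families of vertex-disjoint simple paths from $X'$ to $Y'$ through $D$, and $W=\{w_1,\dots,w_k\}$ is the set of interior vertices they use. Planarity forces the order-preserving matching, so every sign is positive.

By Cramer's rule, the determinant ratio equals
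$$\prod_{l=1}^kG_{D\setminus\{w_1,\dots,w_{l-1}\}}(s)[w_l,w_l].$$
Its modulus is at most its value at $s=1$. Therefore
$$|\det K(s)[X',Y']|\le\det K(1)[X',Y'].$$
Thus $K(1)[X,Y]$ is totally nonnegative, and the norm of $\wedge^h$ of any block at $s$ is at most its value at $1$. The $h$th singular value of a block is at most the $h$th root of this norm. Lemma 1 now gives the result. ∎

**Lemma 3.** In a connected network with at most $2n$ vertices, let $X$ and $Y$ be the terminals of two holes. List both in the same direction around the annulus between the holes. For every $\omega$ and every $h\le\mathrm{poly}$, some cyclic rotation of $Y$ makes $K(s)[X,Y]$ a $(3h+1,\,2^{-h/4}\mathrm{poly})$-uncrossed matrix.

*Proof.* Lift the network to the universal cover of the annulus, which is a strip. Let $\widetilde K$ be the kernel from lifts of $X$ to lifts of $Y$. It is periodic, and $K[x,y]$ is the sum of the entries from one lift of $x$ to all lifts of $y$.

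The absolute row and column sums of $\widetilde K$ are at most $\kappa=2n(1+\Lambda)$. Set $\eta=2^{-h/4}\kappa$. Applying Lemma 2 to finite portions of the strip and taking limits shows that every finite submatrix of $\widetilde K(s)$ is $(h,\eta)$-uncrossed. Call an infinite block thin if all its finite submatrices are $(h,\eta)$-thin.

Define the sheets of the cover by a curve between the holes that crosses each edge at most once. A step then changes the sheet by at most one. The walks from a terminal with at least $k$ intermediate vertices have total absolute weight at most $\Lambda(\Lambda/(1+\Lambda))^k$. Hence, for some $W\le\mathrm{poly}$, the entries more than $W$ periods from the diagonal have absolute row and column sums at most $\eta$.

Let $X_0$ be one period of rows, in the order of $X$. Define two blocks:

- $\mathcal L(c)$ has the rows from $X_0$ onward and the columns $\le c$;
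- $\mathcal R(c)$ has the rows before $X_0$ and the columns $>c$.

For each $c$, one of them is thin. The first is thin for very negative $c$, and the second for very positive $c$. Thus, for some $c$, both $\mathcal L(c)$ and $\mathcal R(c+1)$ are thin.

By periodicity, the rows $X_0$ form thin blocks with the columns $\le c$ and with the columns $>c+|Y|+1$. Summing columns over $O(W)$ periods is a linear map of norm $O(\sqrt W)$, and more distant columns contribute at most $\mathrm{poly}\cdot\eta$. So, after rotating $Y$, the matrix $K[X,Y]$ is the sum of the uncrossed matrix $\widetilde K[X_0,\{c+1,\dots,c+|Y|\}]$, a matrix of rank at most $2h+1$, and an error of norm at most $\mathrm{poly}\cdot\eta$. ∎

### 3.2 Compression and elimination

Set $g=2^{\lceil\sqrt{\log_2n}\rceil}$ and $h=\lceil Cg\log^4\Gamma\rceil$, for a sufficiently large constant $C$. A *compressed form* is a sum of factored blocks of rank $O(h)$ in which each row and column meets $\log^{O(1)}n$ blocks. Its restriction to any $k$ terminals can be applied to a vector at cost $\widehat O(k)$. Throughout, products with a matrix include products with its adjoint.

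The next lemma adapts randomized range finding (Halko, Martinsson and Tropp, 2011) and peeling (Lin, Lu and Ying, 2011; Chen et al., 2024). Here the block partition must be found along with the blocks.

**Lemma 4.** Let $K(s)$ be the kernel among $m$ terminals of a network with at most $2n$ vertices. Suppose that these terminals lie on one hole, or on $O(\log n)$ holes of a connected network. Suppose that we can multiply by a matrix $T$ with $\|T-K(s)\|\le\eta$, where $\eta\ge2^{-h/4}$ is known. With high probability, $\widehat O(1)$ products and $\widehat O(m)$ further operations give a compressed form within $a\eta$ of $K(s)$, where $a=\Gamma^{O(\log^2n)}$.

*Proof.* Put $h'=3h+2$. In each step, $\eta$ denotes the current error bound.

*Step 1: testing rectangles.* Suppose that $T$ is within $\eta$ of a block diagonal matrix, and choose a rectangle $B$ in each block. Multiply $T$ by a matrix $Z$ of $h'$ complex Gaussian vectors supported on the chosen columns. For each rectangle, let $P$ be an orthonormal basis for the product restricted to its rows. Then $h'$ adjoint products give $P^*B$ within $\mathrm{poly}\cdot\eta$. The same products serve all blocks.

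Suppose that $B$ is within $\eta$ of a matrix $B'$ of rank at most $h'$, with right singular vectors $W$. Restricting $Z$ to the columns of $B$, we have
$$B'=B'Z(W^*Z)^+W^*.$$
The columns of $B'Z$ are within $\mathrm{poly}\cdot\eta$ of the range of $P$, and $\|(W^*Z)^+\|\le\mathrm{poly}$ with high probability. Hence $PP^*B$ is within $\mathrm{poly}\cdot\eta$ of $B$.

One more Gaussian vector measures each residual up to a factor $\mathrm{poly}$ and an additive error $\mathrm{poly}\cdot\eta$. This gives a test that every $(h',\eta)$-thin rectangle passes, and under which every passing rectangle is approximated within $\mathrm{poly}\cdot\eta$.

*Step 2: a direct sum of $(h'-1,\eta)$-uncrossed blocks.* Halve the rows of each block. Test the rectangle formed by the lower rows and the first $c$ columns. It passes for $c=0$. If it passes with all columns, use that cut. Otherwise, binary search finds a passing $c$ for which $c+1$ fails. The upper right block at $c+1$ is then $(h'-1,\eta)$-thin, so the one at $c$ is $(h',\eta)$-thin.

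Approximate both off-diagonal blocks and subtract them. The remainder is within $\mathrm{poly}\cdot\eta$ of a direct sum of smaller uncrossed blocks. After $O(\log n)$ rounds, every block has one row and Step 1 recovers it. The error grows by a factor $\Gamma^{O(\log n)}$.

*Step 3: one hole.* Repeatedly halve the ordered list of terminals. By Lemma 2, the block between two sibling intervals is uncrossed after its columns are reversed. Once earlier generations are subtracted, restricting rows to first halves and columns to second halves leaves a direct sum of such blocks, up to the current error. Apply Step 2, and repeat with the halves exchanged. Recover the diagonal last. The error grows by a factor $\Gamma^{O(\log^2n)}$.

*Step 4: two holes.* Apply Step 2 to the block between the holes, and check the residual with a Gaussian vector. If the check fails, halve the columns and try each half. By Lemma 3, only an arc containing the break point of the rotation can fail. There is at most one such arc in each generation, so $O(\log n)$ attempts suffice.

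Each attempt, and each pair of holes, starts from a restriction of the original $T$. Their errors therefore add. The steps use $h\log^{O(1)}n$ products and $mh^2\log^{O(1)}n$ other operations in total. ∎

We enlarge $a$, if necessary, so that it exceeds every fixed $\mathrm{poly}$ factor below.

Now suppose that a simple arc meets a network exactly in the terminals $S=(v_1,\dots,v_m)$, in this order. Delete all other terminals. Cutting along the arc splits each $v_l$ into two copies, one on each side.

Let $A_j$ be the kernel among the copies of $v_{j+1},\dots,v_m$ when $v_1,\dots,v_j$ are left uncut and made interior. The remaining slit is a hole, so Lemma 4 applies to every $A_j$ and to its principal submatrices.

Let $J$ denote the matrix that assigns the value at a vertex to both of its copies. Block elimination gives
$$\Sigma:=\operatorname{diag}(s+q_v)_{v\in S}-J^{\mathsf T}A_0J,\qquad\Sigma^{-1}=G_{D\cup S}(s)[S,S].$$
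We invert $\Sigma$ by recursively compressing Schur complements, in the manner of Morf (1980) and Bitmead and Anderson (1980).

**Lemma 5.** There is a constant $C_1$ with the following property. Suppose that products with a matrix within $\eta$ of $A_0$ cost $\widehat O(m)$, where
$$2^{-h/4}\le\eta\le a^{-C_1g\sqrt{\log n}}.$$
With high probability, we can construct an operator within $a^2\eta$ of $\Sigma^{-1}$. Its construction and each application cost $\widehat O(m)$.

*Proof.* First compress $A_0$. For an interval $F=\{v_{j+1},\dots,v_{j'}\}$, put
$$\Sigma_F=\operatorname{diag}(s+q_v)_{v\in F}-J^{\mathsf T}A_j[F,F]J.$$
Its inverse is a submatrix of $G_{D\cup\{v_1,\dots,v_{j'}\}}(s)$, so both $\Sigma_F$ and its inverse have norm at most $\mathrm{poly}$.

We describe a routine that takes a compressed $A_j[F,F]$ with error $\eta'$ and returns $\Sigma_F^{-1}$ with error $\mathrm{poly}\cdot\eta'$. For a single vertex this is a division. Otherwise, divide $F$ into at most $g$ nearly equal intervals and process them in order.

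Let $A$ be the current kernel, $E$ the next interval, and $R$ the rest of $F$. Call the routine on $E$. The next kernel is
$$A[R,R]+A[R,E]\,J\,\Sigma_E^{-1}J^{\mathsf T}A[E,R].$$
We can multiply by this matrix, so we compress it using Lemma 4. Each such step multiplies the error by at most $a^2$.

These steps give a block LU factorization of $\Sigma_F$. Forward and backward substitution use each $\Sigma_E^{-1}$ at most twice. They form a product of $O(g)$ factors of norm at most $\mathrm{poly}$, and so give an operator $X$ with
$$\|X-\Sigma_F^{-1}\|\le a^{O(g)}\eta'.$$

Let $\widetilde\Sigma$ be the approximation to $\Sigma_F$ defined by the input. Return $X'=X(2I-\widetilde\Sigma X)$. Then
$$\|I-\widetilde\Sigma X'\|=\|(I-\widetilde\Sigma X)^2\|\le a^{O(g)}\eta'^2.$$
If the last quantity is at most $\eta'$, then $X'$ is within $\mathrm{poly}\cdot\eta'$ of $\Sigma_F^{-1}$. This factor $\mathrm{poly}$ does not depend on the depth of the recursion.

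The depth is $O(\sqrt{\log n})$, and input errors grow by at most $a^{2g}$ per level. The hypothesis on $\eta$ therefore gives the required smallness in every call.

An application on $F$ uses at most four applications on each subinterval and $\widehat O(|F|)$ other operations. Its total cost is $4^{O(\sqrt{\log n})}\widehat O(|F|)=\widehat O(|F|)$. The construction makes one recursive call on each subinterval and at most $g$ compressions, each costing $\widehat O(|F|)$. Summing over levels completes the proof. ∎

### 3.3 Counting frequencies

The next lemma does not use planarity. It will bound the number of interpolation intervals needed by a region with $r$ states, even in the presence of resonances.

Let $\pi$ be a positive row vector with $\pi(I-Q)\ge0$. For $D\subseteq V$ with $|D|=r$, put
$$\Pi=\operatorname{diag}(\pi_x)_{x\in D},\qquad M=\Pi^{1/2}(I-Q_{DD})\Pi^{-1/2}.$$
Then $(i\omega+M)^{-1}=\Pi^{1/2}G_D(s)\Pi^{-1/2}$. Write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms.

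**Lemma 6.** We have $\|(i\omega+M)^{-1}\|\le2$. For $1\le\Omega\le\mathrm{poly}$,
$$\int_{-\Omega}^{\Omega}\|(i\omega+M)^{-1}\|_F\,d\omega=O(\sqrt r\,\log^3\Gamma).$$

*Proof.* *Step 1: a trace norm bound.* The matrix $\mathsf L=\Pi(I-Q_{DD})$ has nonpositive off-diagonal entries, row sums at least $\pi_x$, and nonnegative column sums. Add a vertex $\dagger$. Define $F_{xy}=\pi_xq_{xy}$ on $D$, and let $F_{x\dagger}$ and $F_{\dagger x}$ be the row and column sums of $\mathsf L$ at $x$. Then $F$ is a nonnegative circulation.

With $\mathbf e_\dagger=0$ and $u\wedge v=uv^{\mathsf T}-vu^{\mathsf T}$, the symmetric and antisymmetric parts of $\mathsf L$ are
$$\mathsf S=\tfrac12\sum F_{xy}(\mathbf e_x-\mathbf e_y)(\mathbf e_x-\mathbf e_y)^{\mathsf T},\qquad\mathsf L-\mathsf S=-\tfrac12\sum F_{xy}\,\mathbf e_x\wedge\mathbf e_y.$$
In particular, $\mathsf S\succeq\Pi/2$. Hence $U=(M+M^{\mathsf T})/2\succeq I/2$, which proves the first claim.

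Put $z_x=\mathsf S^{-1/2}\mathbf e_x$. The quantity $d(x,y)=\|z_x-z_y\|^2$ is an effective resistance, so it satisfies the triangle inequality (Klein and Randić, 1993). Taking a trace gives Foster's identity
$$\sum F_{xy}\,d(x,y)=2r.$$

Decompose $F$ into weighted simple cycles. Replacing consecutive edges $xy$ and $yw$ of a cycle by $xw$ changes its sum of wedges by $(z_y-z_x)\wedge(z_w-z_y)$, up to sign. The trace norm of this change is at most $d(x,y)+d(y,w)$.

Pair up the edges and shortcut each pair. One such round costs at most the $d$-length of the cycle, and does not increase that length. After $\lceil\log_2(r+1)\rceil$ rounds, only a loop with zero wedge remains. Summing over cycles, we find that $H=\mathsf S^{-1/2}\mathsf L\,\mathsf S^{-1/2}$ satisfies
$$\|H\|_*\le\tau:=r\bigl(1+\lceil\log_2(r+1)\rceil\bigr).\tag{2}$$
With $\Phi=\mathsf S^{1/2}\Pi^{-1/2}$, we have $M=\Phi^*H\Phi$ and $U=\Phi^*\Phi$.

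*Step 2: packing resonances.* Let $\nu(\omega,\rho)$ count the singular values of $i\omega+M$ that are at most $\rho$. Fix $w,\rho\ge1$, and put $\ell=1+\log(2w)$ and $\Delta=16\rho\ell$.

Suppose first that $\Delta\le w$. Take points $\omega_1,\dots,\omega_b$ in $[w,2w]$ with spacing $\Delta$, so that $b\le w/(8\rho)$. Choose $E_j$ with $\nu(\omega_j,\rho)$ orthonormal columns such that
$$ME_j=-i\omega_jE_j+R_j,\qquad\|R_j\|\le\rho.$$
Then $\|\Phi E_j\|^2=\|E_j^*UE_j\|\le\rho$. The identity
$$2E_k^*UE_j=i(\omega_k-\omega_j)E_k^*E_j+E_k^*R_j+R_k^*E_j$$
gives $\|E_k^*E_j\|\le4\rho/|\omega_k-\omega_j|$ for $k\ne j$.

Concatenate these matrices into $E$ and $R$, with $m=\sum_j\nu(\omega_j,\rho)$ columns. Summing the harmonic series gives $\|E^*E-I\|\le1/2$. Also,
$$\|E^*R\|\le\rho\sqrt{3b/2}\le w/4.$$
Since $E^*ME=-iE^*E\operatorname{diag}(\omega_j)+E^*R$, every singular value of $E^*ME$ is at least $w/4$. If $m>0$, then (2) and the arithmetic-geometric mean inequality give
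$$(w/4)^m\le|\det E^*ME|\le\det(E^*UE)\,\|\wedge^mH\|\le\rho^m(\tau/m)^m.$$
Thus $m\le4\rho\tau/w$. Integrating over translations of the points yields
$$\int_w^{2w}\nu(\omega,\rho)\,d\omega\le256\,\tau\rho^2\ell^2/w.\tag{3}$$
If $\Delta>w$, then (3) follows from $\nu\le r$.

*Step 3: summation.* All singular values are at least $1/2$, so
$$\|(i\omega+M)^{-1}\|_F^2\le\frac r{w^2}+\sum_{\substack{\rho=1,2,4,\dots\\\rho<2w}}\frac{4\,\nu(\omega,\rho)}{\rho^2}.$$
By (3), the integral of this expression over $[w,2w]$ is $O(\tau\ell^3/w)$. By the Cauchy–Schwarz inequality, the integral of the norm itself is $O(\sqrt\tau\,\ell^{3/2})$.

Sum over the $O(\log\Gamma)$ dyadic bands. Negative frequencies follow by conjugation, and $[-1,1]$ contributes at most $4\sqrt r$. ∎

### 3.4 Dynamic programming in space and frequency

**Theorem 1.** Under Assumption 1, let $t>0$ and $\varepsilon,\delta\in(0,1/2)$. Given $Q$ and a real row vector $p$, a randomized algorithm returns $\widehat p$ such that
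$$\|\widehat p-pe^{tQ}\|_1\le\varepsilon\|p\|_1$$
with probability at least $1-\delta$. It uses
$$n\,2^{O(\sqrt{\log n})}\log^{O(1)}(n+\Lambda t+1/\varepsilon+1/\delta)$$
operations in the model of Section 2.1. At the same cost and with the same probability, it computes $e^{tQ}f$ for a column vector $f$, with maximum error at most $\varepsilon\|f\|_\infty$.

*Proof.* We first approximate the scalar $pe^Qf$ for $\|p\|_1,\|f\|_\infty\le1$.

*Step 1: the tree of pieces.* A connected plane graph with $r$ vertices has a simple closed curve that meets it only in $O(\sqrt r)$ vertices and leaves at most $2r/3$ vertices strictly on each side. Such a curve can be found in linear time, by applying Miller's (1986) theorem to a triangulation.

Start with the whole graph. Divide each piece $B$ along such a curve $\gamma_B$, and take as its children the connected components of the edges on each side. Stop at constant size. The tree has depth $O(\log n)$.

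Let $n_B$ be the number of vertices of $B$. Its terminals $\partial B$ are its vertices on curves of proper ancestors, and its other vertices form the interior $D_B$. Every edge at an interior vertex belongs to $B$.

The far side of each ancestor's curve lies in one face of $B$. Hence $\partial B$ can be assigned to $O(\log n)$ holes, which we record while building the tree.

Pieces at the same depth have disjoint edge sets, so $\sum_Bn_B=O(n\log n)$. Charge each terminal of $B$ to the lowest ancestor $A$ whose curve contains it. Each vertex of $\gamma_A$ is charged at most twice per depth, and $n_B\le n_A$. Therefore
$$\sum_B\sqrt{n_B}\,\bigl(\sqrt{n_B}+|\partial B|\bigr)=O(n\log^2n).\tag{4}$$

*Step 2: merging at one frequency.* Let $\mathsf R$ consist of $O(\log\Gamma)$ row vectors on $V$, and $\mathsf C$ of $O(\log\Gamma)$ column vectors, all with entries bounded by $\mathrm{poly}$. Writing $D=D_B$ and $\partial=\partial B$, define the *summary*
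$$T_B(s)=\begin{pmatrix}K_B(s)&Q_{\partial D}G_D(s)\mathsf C_D\\\mathsf R_DG_D(s)Q_{D\partial}&\mathsf R_DG_D(s)\mathsf C_D\end{pmatrix}.$$
We store $K_B$ in compressed form and the other blocks explicitly. Leaves are computed directly.

For any other piece, let $S$ be the set of vertices of $D_B$ on $\gamma_B$. Add the summaries of the children, identifying equal indices, and include the entries of $\mathsf R$ and $\mathsf C$ at $S$. Call the result $\mathcal A$, and write $o$ for its indices outside $S$. Block elimination gives
$$T_B=\mathcal A_{oo}+\mathcal A_{oS}\bigl(\operatorname{diag}(s+q_v)_{v\in S}-\mathcal A_{SS}\bigr)^{-1}\mathcal A_{So}.\tag{5}$$

Keeping the children on the two sides of $\gamma_B$ separate gives the matrix $A_0$ of Lemma 5, with $\mathcal A_{SS}=J^{\mathsf T}A_0J$. We apply that lemma to the inverse in (5), and then Lemma 4 to $K_B$.

The children have $O(\sqrt{n_B}+|\partial B|)$ terminals in total, and each has at least one. A merge therefore costs
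$$\widehat O(\sqrt{n_B}+|\partial B|)\tag{6}$$
and multiplies the error by $a^{O(1)}$.

*Step 3: weights.* Run Step 2 through the tree at the single point $s=1$, with $\mathsf R=\mathbf 1^{\mathsf T}$ and $\mathsf C=f$. At the root, we obtain an approximation to $\mathbf 1^{\mathsf T}G_V(1)f$.

No decision depends on $f$, and $f$ enters only through linear operations. By the transposition principle, a linear circuit computing $f\mapsto uf$ can be reversed to compute $u$ at comparable cost (Bürgisser, Clausen and Shokrollahi, 1997, Chapter 13). Taking real parts, we obtain $\pi$ with
$$\|\pi-\mathbf 1^{\mathsf T}G_V(1)\|_1\le\frac1{2+4\Lambda};$$
the accuracy is verified in Step 5. It follows that $\pi(I-Q)\ge0$ and $1/(2+2\Lambda)\le\pi_x\le n+1$. Thus Lemma 6 applies to every $D_B$.

*Step 4: choosing frequencies.* Let $\Omega$ be a sufficiently large constant multiple of $(1+\Lambda)/\varepsilon$. Let $M_B$ be the matrix of Section 3.3 for $D_B$, and put
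$$\varphi_B(\omega)=\|(i\omega+M_B)^{-1}\|_F+1/\Omega.$$
Differentiating the inverse gives $|\varphi_B'|\le\varphi_B^2$. Hence $1/\varphi_B$ is $1$-Lipschitz.

Take $p$ as one row of $\mathsf R$ and $f$ as one column of $\mathsf C$. Add $O(\log\Gamma)$ rows $\xi_j^{\mathsf T}\operatorname{diag}(\pi)^{1/2}$ and columns $\operatorname{diag}(\pi)^{-1/2}\zeta_j$, where $\xi_j$ and $\zeta_j$ are independent random sign vectors. Each summary then contains the numbers
$$Z_j=\xi_j^{\mathsf T}(i\omega+M_B)^{-1}\zeta_j,$$
with the vectors restricted to $D_B$. These satisfy
$$\mathbb E|Z_j|^2=\|(i\omega+M_B)^{-1}\|_F^2,\qquad\mathbb E|Z_j|^4\le9\,(\mathbb E|Z_j|^2)^2.$$

A median of means therefore estimates $\varphi_B$ within a factor of $3$, even if the $Z_j$ have errors up to $1/(100\Omega)$. With high probability, this holds simultaneously for all pieces and all midpoints in the first $O(\log\Gamma)$ generations of dyadic subintervals of $[-\Omega,\Omega]$.

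Process the pieces from the leaves upward. For each piece, begin with $\mathcal I=[-\Omega,\Omega]$ and compute the summary at its midpoint. Accept $\mathcal I$ if $|\mathcal I|$ times the estimate of $\varphi_B$ is at most $1/12$. Otherwise, bisect it and repeat. On every accepted interval, compute and store summaries at $h$ Chebyshev points. Whenever a parent needs a child's summary, obtain it by interpolation in the child's table. This is a linear combination of $h$ stored summaries, so (6) remains valid.

On an accepted interval, $|\mathcal I|\varphi_B\le1/4$ at the midpoint. A Neumann series shows that $(i\omega+M_B)^{-1}$ is analytic, with norm at most $4$, on the complex disc of radius $2|\mathcal I|$ about that point. Thus $T_B$ is analytic and bounded by $\mathrm{poly}$ there. Chebyshev interpolation has error at most $2^{-h}\mathrm{poly}$, and amplifies errors in the stored values by $O(h)$ (Trefethen, 2013, Chapters 8 and 15).

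On a rejected interval, $|\mathcal I|\varphi_B>1/36$ at the midpoint. The Lipschitz property then gives $\int_{\mathcal I}\varphi_B\ge1/37$. Since $\varphi_B\le2\sqrt n+1$, there are only $O(\log\Gamma)$ generations. Intervals in one generation are disjoint, so Lemma 6 bounds the total number of intervals by $O(\sqrt{n_B}\log^4\Gamma)$.

Each piece therefore needs $\widehat O(\sqrt{n_B})$ merges. By (4) and (6), all tables together cost $\widehat O(n)$.

*Step 5: accumulated error.* Start with the error bound $2^{-h/4}$. Each level of the tree multiplies it by $a^{O(1)}$, so every summary, stored or interpolated, has error at most
$$a^{O(\log n)}\,2^{-h/4}.$$
We have $\log a=O(\log^3\Gamma)$ and $h\ge Cg\log^4\Gamma$. For large enough $C$, this error meets the hypothesis of Lemma 5 and is below any prescribed inverse power of $\Gamma$. This justifies, by induction up the tree, all the accuracy requirements in Steps 2–4.

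A union bound makes the failure probability at most $1/\Gamma\le\delta$. We stop the algorithm if it exceeds its operation budget.

*Step 6: inversion.* The table at the root gives a piecewise polynomial approximation to $pG_V(s)f$. For $|s|\ge4\Lambda$,
$$G_V(s)=\frac Is+\frac{QG_V(s)}s,$$
and the second term has absolute row sums at most $4\Lambda/|s|^2$. Apply the Bromwich formula, integrating the tail of the first term by parts. This gives
$$pe^Qf=\frac1{2\pi}\int_{-\Omega}^{\Omega}e^{1+i\omega}\,pG_V(1+i\omega)f\,d\omega+O\!\left(\frac{1+\Lambda}\Omega\right).$$
We integrate the polynomial pieces against $e^{1+i\omega}$ in closed form. By the choice of $\Omega$ and Step 5, the total error is at most $\varepsilon$.

No decision in the algorithm depends on $p$ or $f$, and the computation is linear in each of them. On the successful event, the error bound therefore holds for all admissible $p$ and $f$ simultaneously. Transposing with respect to $f$ and taking real parts gives $\widehat p$ with $\ell_1$ error at most $\varepsilon$. Transposing with respect to $p$ gives the assertion about $e^Qf$. ∎

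## 4 Compartmental models of infectious diseases

In the following corollaries, $\widehat O$ hides the same overhead as in Theorem 1, with $n$ the number of states involved. Each guarantee holds with probability at least $1-\delta$.

### 4.1 Susceptible-infectious-removed model

Consider a bivariate birth process with arbitrary time-homogeneous rates, and fix $\mathbf B=(B_1,B_2)$. Its transition graph on $\{\mathbf x\le\mathbf B\}$ is contained in a square grid. A path that leaves this box never returns, so restricting the generator to the box introduces no error.

**Corollary 1.** The forward probabilities $\{P_{\mathbf 0\mathbf x}(t)\}_{\mathbf x\le\mathbf B}$ can be computed with total error $\varepsilon$, and the backward probabilities $\{P_{\mathbf x\mathbf B}(t)\}_{\mathbf x\le\mathbf B}$ with maximum error $\varepsilon$, in $\widehat O((B_1+1)(B_2+1))$ operations.

In the representation of Ho, Crawford and Suchard (2016), $B_1$ and $B_2$ are the numbers of infections and removals between two observations. Corollary 1 replaces their factor $L$ by a subpolynomial one. It applies equally to the general SIR model of Severo (1969), with rates $\beta S^\alpha I^\omega$ and $\gamma I^\eta$.

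### 4.2 Susceptible-infectious-removed-susceptible model

A closed three-compartment model has $(N+1)(N+2)/2$ states. Its six possible jumps $\mathbf e_j-\mathbf e_i$ are the steps of the triangular lattice, so Assumption 1 holds.

**Corollary 2.** For every closed three-compartment model with time-homogeneous rates, and every initial law, the distribution at time $t$ can be computed with $\ell_1$ error $\varepsilon$ in $\widehat O(N^2)$ operations, given the rates. If $\Lambda t$, $1/\varepsilon$ and $1/\delta$ are polynomial in $N$, the cost is $N^{2+o(1)}$.

For the SIRS model, this replaces $O(L\,\mathcal U^3N^3)$ and requires no bound on the number of reinfections. The exponent $2$ is optimal for listing the whole distribution. Vaccination, relapse and nonlinear incidence within these three compartments do not change the bound.

## 5 Further statistical applications

### 5.1 Missing compartments

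Suppose that we have $k$ discrete observations, conditionally independent given the states. Let $w_j(x)\in[0,1]$ be the probability of the $j$th observation in state $x$. This includes missing removal counts and noisy prevalence counts. Let the generator $Q_j$ act during the $j$th interval, of length $t_j$.

**Corollary 3.** If every $Q_j$ satisfies Assumption 1, the likelihood can be computed with absolute error $\varepsilon$ in $k\,\widehat O(n)$ operations. Here $\Gamma$ is enlarged to include $k$ and the largest value of $\Lambda t_j$.

*Proof.* The likelihood is
$$p\,e^{t_1Q_1}\operatorname{diag}(w_1)\cdots e^{t_kQ_k}\operatorname{diag}(w_k)\,\mathbf 1.$$
Every factor contracts the $\ell_1$ norm of row vectors. Apply Theorem 1 to each exponential with tolerance $\varepsilon/(2k)$ and failure probability $\delta/k$. The total error is at most $(1+\varepsilon/(2k))^k-1\le\varepsilon$. ∎

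Thus unobserved counts can be summed out directly. Relative accuracy requires $\varepsilon$ proportional to the likelihood, which adds a factor polynomial in the negative log likelihood.

### 5.2 Derivatives

**Corollary 4.** Let $Q(\theta)$ be a twice continuously differentiable family of generators on $[\theta_0,\theta_0+1]$, each satisfying Assumption 1. Suppose that $Q$, $Q'$ and $Q''$ have absolute row sums at most $b$. For a fixed initial law $p$, the derivative of $pe^{tQ(\theta)}$ at $\theta_0$ can be computed with $\ell_1$ error $\varepsilon$ in $\widehat O(n)$ operations, with $\Lambda$ replaced by $b$.

*Proof.* Duhamel's formula bounds the $\ell_1$ norm of the second derivative by $tb+t^2b^2$. Take a forward difference with step $u=\varepsilon/(1+tb)^2$, and compute both values with tolerance $\varepsilon u/4$. The truncation error and the evaluation error are each at most $\varepsilon/2$. ∎

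## 6 Discussion

We have shown that the distribution of a planar Markov chain at a given time costs little more to compute than to write down. Neither reversibility nor smoothness of the rates is needed. Planarity makes the response of a region compressible at every frequency, and Lemma 6 limits the number of frequencies that the region can distinguish.

The result is asymptotic. Its overhead is large, it counts exact arithmetic operations, and we have not implemented the algorithm. We do not expect it to outperform existing software on small outbreaks. A floating-point analysis and practical choices of the ranks remain to be developed.

Two structural restrictions also remain. Models with four or more compartments, including the susceptible-exposed-infectious-removed model, generally have non-planar transition graphs. Rates may change at finitely many times, at the cost of one computation per interval, but continuously varying rates are not covered.

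## References

Ahmadinejad, A., J. Peebles, E. Pyne, A. Sidford, and S. Vadhan (2023). Singular value approximation and sparsifying random walks on directed graphs. arXiv:2301.13541.

Bitmead, R. R. and B. D. O. Anderson (1980). Asymptotically fast solution of Toeplitz and related systems of linear equations. *Linear Algebra Appl.* 34.

Brenti, F. (1995). Combinatorics and total positivity. *J. Combin. Theory Ser. A* 71.

Bürgisser, P., M. Clausen, and M. A. Shokrollahi (1997). *Algebraic Complexity Theory*. Springer.

Chen, T., F. Duman Keles, D. Halikias, C. Musco, C. Musco, and D. Persson (2024). Near-optimal hierarchical matrix approximation from matrix-vector products. arXiv:2407.04686.

Fomin, S. (2001). Loop-erased walks and total positivity. *Trans. Amer. Math. Soc.* 353.

Gillman, A. and P.-G. Martinsson (2013). An O(N) algorithm for constructing the solution operator to 2D elliptic boundary value problems in the absence of body loads. arXiv:1302.5995.

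Halko, N., P.-G. Martinsson, and J. A. Tropp (2011). Finding structure with randomness. *SIAM Rev.* 53.

Ho, L. S. T., F. W. Crawford, and M. A. Suchard (2016). Direct likelihood-based inference for discretely observed stochastic compartmental models of infectious disease. arXiv:1608.06769.

Ho, L. S. T., J. Xu, F. W. Crawford, V. N. Minin, and M. A. Suchard (2018). Birth/birth-death processes and their computable transition probabilities with biological applications. *J. Math. Biol.* 76.

Klein, D. J. and M. Randić (1993). Resistance distance. *J. Math. Chem.* 12.

Lin, L., J. Lu, and L. Ying (2011). Fast construction of hierarchical matrix representation from matrix-vector multiplication. *J. Comput. Phys.* 230.

Lindström, B. (1973). On the vector representations of induced matroids. *Bull. London Math. Soc.* 5.

Lipton, R. J., D. J. Rose, and R. E. Tarjan (1979). Generalized nested dissection. *SIAM J. Numer. Anal.* 16.

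Miller, G. L. (1986). Finding small simple cycle separators for 2-connected planar graphs. *J. Comput. System Sci.* 32.

Morf, M. (1980). Doubling algorithms for Toeplitz and related equations. *Proc. IEEE ICASSP*.

Orecchia, L., S. Sachdeva, and N. K. Vishnoi (2012). Approximating the exponential, the Lanczos method and an Õ(m)-time spectral algorithm for balanced separator. *Proc. STOC*.

Rhoades, B. and M. Skandera (2005). Temperley–Lieb immanants. *Ann. Comb.* 9.

Severo, N. C. (1969). Generalizations of some stochastic epidemic models. *Math. Biosci.* 4.

Sherlock, C. (2021). Direct statistical inference for finite Markov jump processes via the matrix exponential. *Comput. Statist.* 36.

Skandera, M. (2004). Inequalities in products of minors of totally nonnegative matrices. *J. Algebraic Combin.* 20.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
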